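\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\newcommand{\U}{\mathbf{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{la}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title[Newton's Method for Penalised HJB Obstacle Problems]{Newton's Method for Penalised HJB Obstacle Problems -- Global Convergence and Cycling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when the full-step Newton iteration of Witte and Reisinger for a penalised discrete HJB obstacle problem converges from every starting value. We consider M-matrices with row sums at least one and a pointwise obstacle, and denote by $\theta$ the Courant number of the controlled part of the matrices. For the standard penalty term with parameter $\rho$, convergence is guaranteed for all problems with a given $\theta$ if and only if $\theta\leq 1+1/\rho$; above this threshold there are cycles. For two common schemes on periodic grids, convergence for all data and all $\rho$ is equivalent to $\theta\leq1$, however large the uncontrolled diffusion. For smooth Hamiltonians dominated by the diffusion, the bound on $\theta$ can be replaced by two smallness conditions of a different kind. In the indifference pricing example of Witte and Reisinger, these hold on every space grid if the time step is at most $1/200$ and $\rho\geq10$.\bigskip

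\noindent\textit{Key Words:} HJB Obstacle Problem, Penalty Method, Semi-Smooth Newton Method, Global Convergence, Cycling, CFL Condition\bigskip

\noindent\textit{2020 Mathematics Subject Classification:} 49M15, 65K15, 93E20
\end{abstract}

\maketitle

\section{Introduction}

Games between a controller and a stopper lead to obstacle problems for Hamilton-Jacobi-Bellman (HJB) operators, and so do early exercise contracts in incomplete markets. An implicit discretisation produces systems of the form
\[
\min\Big\{\max_{u\in\U}\{A_uz-b_u\},\,z-g\Big\}=0,
\]
which Witte and Reisinger \cite{WR} approximate as follows.

\begin{prob}\label{prob}
Given $\rho>0$ and a penalty term $\pi$, typically $\pi(t)=t^+$, find $z_\rho\in\R^N$ with $H(z_\rho)=0$, where
\[
H(z):=F(z)-\rho\,\pi(g-z),\qquad F(z):=\max_{u\in\U}\{A_uz-b_u\}.
\]
\end{prob}

Newton's method for this problem updates the control and the penalised nodes simultaneously, at the price of one linear system per step. Under differentiability assumptions, it is shown in \cite[Section 6]{WR} to converge locally, and globally if $\pi$ is smooth and a line search is added. The computations in \cite{WR}, however, use $\pi(t)=t^+$ and full steps, and they succeed even from poor starting values. This raises the question we study: \emph{when does the full-step iteration converge from every starting value?}\bigskip

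Global convergence is known if there is no control \cite{FV}, if there is no obstacle \cite{BMZ}, and if controller and stopper optimise in the same direction (e.g.\ \cite{BMZ,RZ}). In these cases the iterates are monotone. Here, $H$ is a difference of convex maps and monotonicity is lost. The nested algorithm Ho-3 of \cite{BMZ} restores it, but solves a whole HJB equation in every step.

In the language of stochastic games, our iteration is that of Pollatschek and Avi-Itzhak \cite{PA}. For general games it can cycle \cite{vdW}, and a line search need not repair it \cite{BHP}. The sufficient condition of \cite{PA} asks that the influence of both players be small compared with the discount. In the notation below, this type of argument gives the contraction factor $2\theta+\rho$, so it says nothing once $\rho\geq1$. Similarly, the global result of Ito, Reisinger and Zhang \cite{IRZ} for Isaacs equations with controlled drift needs a discount that is large relative to the other coefficients, among which $\rho$ would count. For linear complementarity problems, global convergence survives small perturbations of an M-matrix \cite{HIK}. We know of no global convergence result for the full-step iteration on Problem \ref{prob} that is uniform in $\rho$, and of no counterexample.\bigskip

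We normalise the matrices to have row sums at least one, as in an implicit time step, and put $\theta:=\max_u\|\hat A-A_u\|_\infty$, where $\hat A$ is the entrywise maximum of the $A_u$. Uncontrolled terms do not contribute to $\theta$. For $\pi(t)=t^+$, our first result is that the iteration converges for all problems with given $\theta$ and $\rho$, and from all starting values, precisely when
\begin{equation}\label{threshold}
\theta\leq 1+\frac1\rho\,.
\end{equation}
As $\rho\to\infty$, this becomes the CFL condition for an \emph{explicit} treatment of the controlled terms. Thus the solver can reintroduce a restriction which the implicit scheme was meant to avoid. Our second result identifies a class where it does not. If the Hamiltonian has a Lipschitz derivative and is dominated by the diffusion, two smallness conditions suffice which, for semiconvex Lipschitz obstacles and standard schemes, restrict the time step independently of the mesh.

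\subsection*{Structure of this Paper} The positive and the negative results can be read independently.\medskip

\paragraph{\it Section \ref{S2}} We fix the assumptions and state the algorithm.\medskip

\paragraph{\it Section \ref{S3}} We prove that \eqref{threshold} is sufficient, with a rate independent of $N$ if the inequality is strict. For $\theta\leq1$, every convex penalty term is admissible.\medskip

\paragraph{\it Section \ref{S4}} We construct a cycle whenever \eqref{threshold} fails, and a cycle on two nodes for $\theta>1$ and large $\rho$.\medskip

\paragraph{\it Section \ref{S5}} We prove the result for smooth Hamiltonians.\medskip

\paragraph{\it Section \ref{S6}} We apply the theorems to uncertain volatility, to bang-bang drift control, and to the pricing problem of \cite{WR}.

\section{Problem Formulation}\label{S2}

Inequalities, products and functions of vectors are understood componentwise, and a scalar in a vector inequality stands for a multiple of $\one=(1,\ldots,1)^{tr}$. We write $t^\pm=\max\{\pm t,0\}$ and $\|\cdot\|=\|\cdot\|_\infty$. A Z-matrix is a square matrix with non-positive off-diagonal entries. The following is assumed throughout.

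\begin{assumption}
The set $\U$ is a compact metric space, $u\mapsto(A_u,b_u)$ is continuous, and every $A_u$ is a Z-matrix with $A_u\one\geq\one$. The function $\pi:\R\to\R$ is convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$; its left derivative is denoted by $\pi'$.
\end{assumption}

For M-matrices that are strictly diagonally dominant by rows, $A_u\one\geq\one$ is achieved by dividing the equation, and hence $\rho$, by the smallest row sum. For $u\in\U^N$, the $i$-th rows of $A_u$ and $b_u$ are those of $A_{u_i}$ and $b_{u_i}$. We call $u\in\U^N$ \emph{optimal at} $z$ if $A_uz-b_u=F(z)$.

\begin{definition}
Let $\hat A_{ij}:=\max_{u\in\U}(A_u)_{ij}$. The Courant number of the control is $\theta:=\max_{u\in\U}\|\hat A-A_u\|$.
\end{definition}

We use the discrete maximum principle in the following form. If $A$ is a Z-matrix with $A\one\geq\one$, and $x$ has a non-negative maximum at the index $i$, then
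\begin{equation}\label{mp}
(Ax)_i\geq(A\one)_i\,x_i\,.
\end{equation}
Consequently, $A^{-1}\geq0$, $A^{-1}\one\leq\one$, and $0\leq(A+D)^{-1}\leq A^{-1}$ for diagonal $D\geq0$.

If $u$ and $u'$ are optimal at $z$ and $z'$, then $A_{u'}(z-z')\leq F(z)-F(z')\leq A_u(z-z')$. Hence $H(z)-H(z')=\bar A(z-z')$ for a Z-matrix $\bar A$ with $\bar A\one\geq\one$, and Problem \ref{prob} has at most one solution. For $\pi(t)=t^+$, these matrices are bounded, so $z\mapsto z-\alpha H(z)$ is a contraction for small $\alpha>0$ and a solution exists.

\begin{alg}\label{alg}
(Algorithms 6.3 and 6.5 of \cite{WR}, with $\tilde A=I$ and $\tilde b=g$.) Choose $z^0\in\R^N$. Given $z^n$, take any $u^n$ that is optimal at $z^n$, put $p^n:=\rho\,\pi'(g-z^n)$, and compute $z^{n+1}$ from
\begin{equation}\label{step}
A_{u^n}z^{n+1}-b_{u^n}=\rho\,\pi(g-z^n)-p^n(z^{n+1}-z^n).
\end{equation}
\end{alg}

With $d^n:=z^{n+1}-z^n$, an equivalent form is
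\begin{equation}\label{newton}
(A_{u^n}+\diag p^n)\,d^n=-H(z^n).
\end{equation}
For $\pi(t)=t^+$, the right-hand side of \eqref{step} equals $\rho(g_i-z_i^{n+1})$ on the active set $S^n:=\{i:z^n_i<g_i\}$ and vanishes elsewhere.

\begin{la}\label{bounded}
For all $n$, we have $\|z^n\|\leq R:=\max\{\|z^0\|,\|g\|,\max_u\|b_u\|\}$.
\end{la}
\begin{proof}
Since $0\leq\pi(t)\leq t\,\pi'(t)$, we can write \eqref{step} as $(A_{u^n}+\diag p^n)z^{n+1}=b_{u^n}+p^n\zeta$, with $\zeta_i$ between $z_i^n$ and $g_i$. If $\|z^n\|\leq R$, the $i$-th entry on the right has modulus at most $(1+p_i^n)R$. Now apply \eqref{mp} to $\pm z^{n+1}$.
\end{proof}

\section{Solving the Penalised Problem under a Courant Condition}\label{S3}

Fix $L>0$ such that $\rho\pi'\leq L$ on $(-\infty,2R]$; for $\pi(t)=t^+$, we take $L=\rho$. Instead of comparing the iterates with the solution, we compare them with each other. Put
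\[
Y(m,l):=\|(z^m-z^l)^+\|,\qquad W_n:=\sup_{m,l\geq n}Y(m,l),\qquad J:=\frac{L}{1+L}\,.
\]
The sequence $(W_n)$ is non-increasing, and $W_0\leq 2R$. In the first estimate, $L$ appears with the same coefficient on both sides, which is why a large penalty does no harm.

\begin{la}\label{la1}
For $m\geq n$ and $l\geq n+1$, we have
\begin{equation}\label{I}
(1+\theta+L)\,Y(m+1,l)\leq LW_n+\theta\,Y(m,l)+\theta\,Y(m+1,m).
\end{equation}
\end{la}
\begin{proof}
Let $\theta_i:=\max_u((\hat A-A_u)\one)_i$, so that $(\hat A\one)_i\geq1+\theta_i$. Put $C:=\hat A+\diag(\theta-\theta_i)$ and $B_u:=C-A_u$. Then $C$ is a Z-matrix, $C\one\geq1+\theta$, $B_u\geq0$ and $B_u\one\leq\theta$. Equation \eqref{step} becomes
\[
(C+LI)z^{m+1}=f^m+\tau^m,
\]
where $f^m:=b_{u^m}+B_{u^m}z^{m+1}$ and
\[
\tau_i^m:=\varphi_i(z_i^m)+(L-p_i^m)\,d_i^m,\qquad\varphi_i(s):=Ls+\rho\,\pi(g_i-s).
\]
On $[-R,R]$, the function $\varphi_i$ is convex, non-decreasing and $L$-Lipschitz, and $L-p_i^m\in[0,L]$ is a subgradient at $z_i^m$. Let $[a,a']$ be the smallest closed interval containing $z_i^m$ for all $m\geq n$. For these $m$,
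\[
\varphi_i(a')\geq\varphi_i(z_i^{m+1})\geq\tau_i^m\geq\varphi_i(z_i^m)-L(z_i^m-a)\geq\varphi_i(a')-L(a'-a).
\]
Therefore $\tau^m-\tau^{l-1}\leq LW_n$. Next, $u^m$ minimises $b_u+B_uz^m$ in every row. Comparing it with $u^{l-1}$ gives
\[
f^m-f^{l-1}\leq B_{u^{l-1}}(z^m-z^l)+B_{u^m}d^m\leq\theta\,Y(m,l)+\theta\,Y(m+1,m).
\]
It remains to apply \eqref{mp} to $C+LI$ and $z^{m+1}-z^l$.
\end{proof}

The second estimate says that an upward step covers only a fraction of the oscillation.

\begin{la}\label{la2}
For $m\geq1$, we have
\begin{equation}\label{II}
Y(m+1,m)\leq J\max\{Y(m-1,m),\,Y(m+1,m-1)\}.
\end{equation}
\end{la}
\begin{proof}
By \eqref{step} and the convexity of $\pi$,
\begin{align*}
F(z^m)\geq A_{u^{m-1}}z^m-b_{u^{m-1}}&=\rho\,\pi(g-z^{m-1})-p^{m-1}d^{m-1}\\
&\geq\rho\,\pi(g-z^m)+(p^m-p^{m-1})\,d^{m-1}.
\end{align*}
We may assume that $d^m$ has a positive maximum, say at $i$. Then \eqref{newton} and \eqref{mp} yield
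\[
(1+p_i^m)\,d_i^m\leq(p_i^{m-1}-p_i^m)\,d_i^{m-1}.
\]
If $d_i^{m-1}\leq0$, the right-hand side is at most $p_i^m\,Y(m-1,m)$, and so $d_i^m\leq J\,Y(m-1,m)$. If $d_i^{m-1}>0$, then $d_i^m\leq Ld_i^{m-1}$, and so
\[
(1+L)\,d_i^m\leq L(d_i^{m-1}+d_i^m)\leq L\,Y(m+1,m-1).\qedhere
\]
\end{proof}

\begin{theorem}\label{thmA}
If $\theta\leq1+1/L$, then Algorithm \ref{alg} converges to the solution of Problem \ref{prob}. If the inequality is strict, then
\[
\|z^n-z_\rho\|\leq 2R\,q^{\lfloor n/2\rfloor},\qquad q:=1-\frac{1-\theta J}{1+\theta+L}<1.
\]
In particular, the algorithm converges from every starting value in each of the following cases:
\begin{enumerate}
\item[(i)] $\pi(t)=t^+$ and $\theta\leq1+1/\rho$;
\item[(ii)] $\theta\leq1$, with $\rho$ and the convex penalty term $\pi$ arbitrary.
\end{enumerate}
\end{theorem}
\begin{proof}
The hypothesis reads $\theta J\leq1$. It suffices to show that $W_n\to0$: the iterates then converge, the limit is a zero of $H$ by \eqref{newton}, and $\|z^n-z_\rho\|\leq W_n$. Taking suprema in \eqref{I} and using \eqref{II}, we find, for $n\geq1$,
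\begin{equation}\label{rec}
\begin{split}
(1+\theta+L)W_{n+1}&\leq(L+\theta)W_n+\theta\sup_{m\geq n}Y(m+1,m)\\
&\leq(L+\theta+\theta J)W_{n-1}.
\end{split}
\end{equation}
For $\theta J<1$, this proves all claims.

Now let $\theta J=1$, and suppose that $W:=\lim W_n>0$. By \eqref{rec}, we have $\limsup Y(m+1,m)=JW$. By Lemma \ref{bounded} and a diagonal argument, there are $n_j\to\infty$ such that $Y(n_j+1,n_j)\to JW$ and $z^{n_j+m}\to\tilde z^m$ for every $m\in\mathbb Z$. Define $\tilde Y$ from $\tilde z$ as $Y$ was defined from $z$. Then $\tilde Y\leq W$ and $\tilde Y(1,0)=JW$, and $\tilde Y$ satisfies \eqref{I}, with $W$ in place of $W_n$, and \eqref{II} for all integer indices. In particular, $\theta\,\tilde Y(m+1,m)\leq W$, so \eqref{I} gives
\begin{equation}\label{imp1}
\tilde Y(m+1,l)=W\quad\Longrightarrow\quad\tilde Y(m,l)=W\ \text{ and }\ \tilde Y(m+1,m)=JW.
\end{equation}
As $\tilde Y(l,l)=0$, it follows that
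\begin{equation}\label{norise}
\tilde Y(m,l)<W\quad\text{whenever }m\geq l.
\end{equation}
Together with \eqref{II}, this shows
\begin{equation}\label{imp2}
\tilde Y(m+1,m)=JW\quad\Longrightarrow\quad\tilde Y(m-1,m)=W.
\end{equation}
Thus $\tilde Y(-1,0)=W$. Using \eqref{imp1} repeatedly with $l=0$, and then \eqref{imp2}, we obtain $\tilde Y(m-1,m)=W$ for all $m\leq-2$. Since there are finitely many components, there exist $i$ and $m_1<m_2$ with
\[
\tilde z_i^{m_1-1}-\tilde z_i^{m_1}=\tilde z_i^{m_2-1}-\tilde z_i^{m_2}=W.
\]
All values $\tilde z_i^m$ lie in an interval of length $W$. Hence $\tilde z_i^{m_2-1}-\tilde z_i^{m_1}=W$, contradicting \eqref{norise}.
\end{proof}

If $\U$ is finite and $\pi(t)=t^+$, the iterates take finitely many values, so convergence means finite termination.

\section{Constructing Cycles}\label{S4}

From here on, $\pi(t)=t^+$. The preceding proof indicates what a cycle close to the threshold should look like: each component falls in one step and climbs back slowly, driven by the upward steps of the others. We realise this as a wave travelling around a ring.

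\begin{theorem}\label{thmB}
Let $\rho>0$ and $\theta>1+1/\rho$. There is an instance of Problem \ref{prob} with finite $\U$, $g=0$ and Courant number $\theta$ for which Algorithm \ref{alg} enters a non-constant cycle from a non-empty open set of starting values.
\end{theorem}
\begin{proof}
Put $J:=\rho/(1+\rho)$ and $\mu:=\theta/(1+\theta+\rho)$, and choose
\[
0<\epsilon<\min\{\theta J-1,\ \theta J(1-\mu)\}.
\]
Define $x_0:=-1$, $x_1:=-1/(1+\rho)$ and
\begin{equation}\label{wave}
(1+\theta+\rho)\,x_{t+1}=\theta x_t+\theta J-1-\epsilon,\qquad t\geq1.
\end{equation}
Then $x_1-x_0=J$ and $x_2-x_1=(\theta J-\epsilon)/(1+\theta+\rho)\in(0,\mu J)$, and each later increment is $\mu$ times the previous one. Thus $x_t$ increases to $(\theta J-1-\epsilon)/(1+\rho)>0$. Excluding countably many $\epsilon$, we may assume that no $x_t$ is zero. Let $N\geq3$ be such that $x_{N-2}<0<x_{N-1}$. From now on, we keep only $x_0,\ldots,x_{N-1}$ and read all subscripts of vectors modulo $N$.

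Take $\U:=\{0,\ldots,N-2\}$, $A_0:=I$, $b_0:=-\one$ and, for $1\leq l\leq N-2$,
\[
(A_lz)_i:=(1+\theta)z_i-\theta z_{i-l},\qquad b_l:=\big(\theta(x_l-x_0)-1-\epsilon\big)\one.
\]
Then $\hat A=(1+\theta)I$, and the Courant number is $\theta$. We claim that $z_i^n:=x_{i+n}$ is an orbit of the algorithm.

Fix $i$ and $n$, and let $t\in\{0,\ldots,N-1\}$ be congruent to $i+n$. For $l\geq1$,
\[
G_l:=(A_lz^n-b_l)_i-(A_0z^n-b_0)_i=\theta\big[(x_t-x_{t-l})-(x_l-x_0)\big]+\epsilon.
\]
There are three cases.
\begin{itemize}
\item If $t=l$, then $G_l=\epsilon>0$.
\item If $t>l$, then $x_t-x_{t-l}\leq x_{l+1}-x_1$, because the increments decrease. So $G_l\leq\theta(x_{l+1}-x_l-J)+\epsilon\leq-\theta J(1-\mu)+\epsilon<0$.
\item If $t<l$, then $x_{t-l}=x_{N+t-l}>x_t$. So $G_l<-\theta J+\epsilon<0$.
\end{itemize}
The unique optimal control is therefore $t$ if $1\leq t\leq N-2$, and $0$ otherwise. Moreover, $i\in S^n$ unless $t=N-1$. Inserting $z_j^{n+1}=x_{j+n+1}$, row $i$ of \eqref{step} reads
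\begin{align*}
(1+\rho)\,x_1&=-1&&\text{if }t=0,\\
(1+\theta+\rho)\,x_{t+1}-\theta x_1&=\theta(x_t-x_0)-1-\epsilon&&\text{if }1\leq t\leq N-2,\\
x_0&=-1&&\text{if }t=N-1.
\end{align*}
The middle equation is \eqref{wave}, and the other two hold by definition. This proves the claim. All comparisons were strict, so every starting value near $z^0$ is also mapped to $z^1$.
\end{proof}

Theorems \ref{thmA} and \ref{thmB} together establish \eqref{threshold}. For large $\rho$, two nodes are enough, and an uncontrolled coupling $K$ of any size may be present.

\begin{prop}\label{two}
Let $K\geq0$, $\theta>1$, $\kappa:=1+2K+\theta$ and $\epsilon:=(\theta-1)/(2\kappa)$. For $s\in\U=[0,1]$ and $\{i,j\}=\{1,2\}$, let
\begin{equation}\label{twonode}
(A_sz)_i=z_i+(K+\theta s)(z_i-z_j),\qquad b_s=(-1,1),\qquad g=(0,-\epsilon).
\end{equation}
For all sufficiently large $\rho$, Algorithm \ref{alg} started at $z^0=g$ enters a cycle of length three.
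\end{prop}
\begin{proof}
The optimal control is $(1,0)$ if $z_1>z_2$ and $(0,1)$ if $z_1<z_2$. Solving the $2\times2$ systems, we obtain
\[
\begin{array}{c|c|c|l}
n&u^n&S^n&z^{n+1}\\\hline
0&(1,0)&\emptyset&(\theta-1,\ \theta+1)/\kappa\\
1&(0,1)&\emptyset&-(\theta+1,\ \theta-1)/\kappa\\
2&(0,1)&\{1,2\}&g+\rho^{-1}\big(-1-K\epsilon,\ 1+(1+K+\theta)\epsilon\big)+O(\rho^{-2})\\
3&(1,0)&\{1\}&\big(\xi,\ (1+K\xi)/(1+K)\big)
\end{array}
\]
with $\xi:=(\theta-1)/(\kappa+\rho(1+K))\in(0,1)$. The size of $\rho$ is used only to read off $u^3$ and $S^3$. Since $0<z_1^4<z_2^4$, we have $u^4=u^1$ and $S^4=S^1$, and so $z^5=z^2$.
\end{proof}

\section{Removing the Courant Condition for Smooth Hamiltonians}\label{S5}

In the cycles above, the control jumps. We now turn to controls that depend on the discrete gradient in a Lipschitz way. Gradients are measured by the quadratic form of the uncontrolled part,
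\[
\Gamma(f)_i:=\sum_{j\neq i}|\hat A_{ij}|\,(f_j-f_i)^2,
\]
and the data enter only through $\Lambda:=\|F(g)^+\|$, the amount by which the obstacle fails to be a subsolution.

\begin{assumption}\label{smooth}
There is $c\geq0$ such that, for all $z,f\in\R^N$,
\begin{align}
|(A_u-A_v)f|&\leq\tfrac12\,\Gamma(f)^{1/2}&&\text{for all }u,v\in\U,\label{Sa}\\
F(z+f)-\big(A_u(z+f)-b_u\big)&\leq c\,\Gamma(f)&&\text{if $u$ is optimal at $z$.}\label{Sb}
\end{align}
\end{assumption}

This assumption is in force up to and including Theorem \ref{thmC}. We work with
\[
[f]:=\sup_{w\in\U^N}\|A_w^{-1}\Gamma(f)\|^{1/2}.
\]
As a supremum of square roots of non-negative quadratic forms, this is a seminorm. It is a discrete counterpart of the BMO norm used for quadratic backward SDEs (cf.\,\cite{Tev}). Since $A_w^{-1}\geq0$ and $A_w^{-1}\one\leq\one$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{cs}
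A_w^{-1}\Gamma(f)^{1/2}\leq[f],\qquad\text{and hence}\qquad|A_w^{-1}A_uf-f|\leq\tfrac12[f].
\end{equation}

\begin{la}\label{energy}
For $u,w\in\U^N$ and $f\in\R^N$, we have $\frac34A_w^{-1}\Gamma(f)\leq2A_w^{-1}(f\,A_uf)$.
\end{la}
\begin{proof}
Direct computation shows
\[
\big(2fA_wf-A_w(f^2)\big)_i=(A_w\one)_if_i^2+\sum_{j\neq i}|(A_w)_{ij}|(f_j-f_i)^2\geq f_i^2+\Gamma(f)_i\,.
\]
By \eqref{Sa}, $2f(A_w-A_u)f\leq f^2+\frac14\Gamma(f)$. Thus $\frac34\Gamma(f)+A_w(f^2)\leq2fA_uf$. Apply $A_w^{-1}$ and drop $f^2$.
\end{proof}

Write $e^n:=z^n-z_\rho$ and
\[
\lambda^{n}:=A_{u^n}z^{n+1}-b_{u^n},\qquad\lambda^*:=\rho(g-z_\rho)^+,\qquad r^n:=F(z_\rho)-(A_{u^n}z_\rho-b_{u^n}).
\]
Then $\lambda^n=p^n(g-z^{n+1})$, and
\begin{equation}\label{err}
A_{u^n}e^{n+1}=r^n+\lambda^n-\lambda^*.
\end{equation}
If $u^*$ is optimal at $z_\rho$, the optimality of $u^n$ at $z^n$ gives $r^n\leq(A_{u^n}-A_{u^*})e^n$. With \eqref{Sa} and \eqref{Sb}, we get
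\begin{equation}\label{regret}
0\leq r^n\leq\min\big\{\tfrac12\Gamma(e^n)^{1/2},\ c\,\Gamma(e^n)\big\}.
\end{equation}
The multiplier $\lambda^n$ may have large spikes at the edge of the active set. A Kato-type argument shows that the potential of its positive part is nevertheless small.

\begin{la}\label{kato}
For $n\geq0$ and $w\in\U^N$, we have $g-z^{n+1}\leq\Lambda$ and $A_w^{-1}(\lambda^n)^+\leq2\Lambda$. Moreover, $g-z_\rho\leq\Lambda/(1+\rho)$.
\end{la}
\begin{proof}
Let $y:=(g-z^{n+1})^+$. If $y_i=0$, then $(A_{u^n}y)_i\leq0$ and $\lambda_i^n\leq0$. If $y_i>0$, then $\lambda_i^n\geq0$ and $(A_{u^n}y)_i\leq(A_{u^n}(g-z^{n+1}))_i\leq\Lambda-\lambda_i^n$. In both cases,
\begin{equation}\label{katoeq}
A_{u^n}y+(\lambda^n)^+\leq\Lambda.
\end{equation}
Hence $y\leq\Lambda$ and $yA_{u^n}y\leq\Lambda^2$, and Lemma \ref{energy} gives $[y]\leq2\Lambda$. Applying $A_w^{-1}$ to \eqref{katoeq} and using \eqref{cs}, we find $A_w^{-1}(\lambda^n)^+\leq\Lambda-y+\frac12[y]\leq2\Lambda$. For the constant orbit $z^n=z_\rho$, we have $\lambda^n=\rho y$, and the last claim follows from \eqref{katoeq} and \eqref{mp}.
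\end{proof}

By Lemma \ref{bounded}, the numbers $X:=\limsup\,[e^n]$ and $E^\pm:=\limsup\|(e^n)^\pm\|$ are finite.

\begin{la}\label{sup}
We have $E^+\leq\min\{X/2,\,cX^2\}$ and $E^-\leq\min\{\Lambda,\,4cX^2\}$.
\end{la}
\begin{proof}
By \eqref{err},
\[
(A_{u^n}+\diag p^n)\,e^{n+1}=r^n+p^n(g-z_\rho)-\lambda^*\leq r^n.
\]
So $e^{n+1}\leq A_{u^n}^{-1}r^n$, and the first claim follows from \eqref{regret} and \eqref{cs}.

For the second, let $\sigma_n$ be the largest value of $(g_i-z_i^{n+1})^+$ over $i\notin S^n$, or zero if there is no such $i$. Since $r^n\geq0$, \eqref{err} implies
\[
(A_{u^n}+\rho I)\,e^{n+1}\geq\rho\big(z^{n+1}+\lambda^n/\rho-\max\{g,z_\rho\}\big).
\]
On $S^n$, the bracket equals $\min\{0,g-z_\rho\}\geq\min\{0,e^n\}$. Elsewhere, it equals $\min\{z^{n+1}-g,e^{n+1}\}$. Applying \eqref{mp} to $-e^{n+1}$, we get
\[
(1+\rho)\|(e^{n+1})^-\|\leq\rho\max\big\{\|(e^n)^-\|,\ \|(e^{n+1})^-\|,\ \sigma_n\big\},
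\]
and therefore $E^-\leq\limsup\sigma_n$.

By Lemma \ref{kato}, $\sigma_n\leq\Lambda$. Also $\sigma_n\leq\|(d^n)^-\|$, as $z^n\geq g$ outside $S^n$. For $n\geq1$, \eqref{Sb} yields
\[
H(z^n)\leq c\,\Gamma(d^{n-1})+\lambda^{n-1}-\rho(g-z^n)^+\leq c\,\Gamma(d^{n-1}).
\]
By \eqref{newton}, $-d^n\leq cA_{u^n}^{-1}\Gamma(d^{n-1})\leq c\,([e^n]+[e^{n-1}])^2$, and so $\limsup\sigma_n\leq4cX^2$.
\end{proof}

\begin{theorem}\label{thmC}
Let $\pi(t)=t^+$, and suppose that Assumption \ref{smooth} holds with $c\Lambda\leq1/256$. Then Algorithm \ref{alg} converges to $z_\rho$ for every $\rho>0$ and every starting value, whatever the value of $\theta$.
\end{theorem}
\begin{proof}
Write \eqref{err} as $A_{u^n}e^{n+1}=P-Q$, with $P:=r^n+(\lambda^n)^+\geq0$ and $Q:=(\lambda^n)^-+\lambda^*\geq0$. By \eqref{regret}, \eqref{cs} and Lemma \ref{kato}, for every $w\in\U^N$,
\begin{align*}
A_w^{-1}P&\leq\tfrac12[e^n]+2\Lambda,\\
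A_w^{-1}Q=A_w^{-1}P-A_w^{-1}A_{u^n}e^{n+1}&\leq\tfrac12[e^n]+2\Lambda+\|(e^{n+1})^-\|+\tfrac12[e^{n+1}].
\end{align*}
We insert $e^{n+1}A_{u^n}e^{n+1}\leq\|(e^{n+1})^+\|P+\|(e^{n+1})^-\|Q$ into Lemma \ref{energy}, take the supremum over $w$, and let $n\to\infty$. Using $E^-\leq\Lambda$, we arrive at
\begin{equation}\label{closing}
\tfrac34X^2\leq E^+(X+4\Lambda)+E^-(2X+6\Lambda).
\end{equation}
The bounds $E^+\leq X/2$ and $E^-\leq\Lambda$ turn this into $X^2\leq16\Lambda X+24\Lambda^2$, so $X\leq18\Lambda$. Returning to \eqref{closing} with the quadratic bounds of Lemma \ref{sup}, we obtain
\[
\tfrac34X^2\leq22\,c\Lambda X^2+168\,c\Lambda X^2\leq\tfrac{190}{256}X^2.
\]
Hence $X=0$, and $E^+=E^-=0$ by Lemma \ref{sup}.
\end{proof}

\begin{remark}\label{sharp}
Condition \eqref{Sb} cannot be dropped, and $1/256$ cannot be replaced by $6$. To see this, take \eqref{twonode} with $\theta=2$ and $K\geq16$, so that \eqref{Sa} holds. Scaling $b_s$ and $g$ makes $\Lambda$ arbitrarily small and preserves the cycle. Alternatively, keep the data and add $\epsilon s(1-s)$ to both rows of $A_sz-b_s$. The optimal control in row $i$ becomes the projection of $\frac12+(z_i-z_j)/\epsilon$ onto $[0,1]$, and \eqref{Sb} holds with $c=1/(\epsilon K)=4+6/K$. For large $\rho$, we have $|z^n_1-z^n_2|\geq\epsilon/2$ along the orbit in Proposition \ref{two}, which therefore remains an orbit. Here $\Lambda=1+(K+2)\epsilon$, and $c\Lambda<6$.
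\end{remark}

\section{Examples}\label{S6}

We denote the time step by $k$, the mesh width by $h$, and the usual one-sided and second difference quotients by $D^\pm$ and $D^2$.

\subsection{Example: Uncertain Volatility and Bang-Bang Drift}

On a periodic grid with an even number $N\geq4$ of nodes, let $b_u=b$ be independent of $u$. For $0\leq a_0<a_1$ and $v>0$, consider the schemes
\begin{align}
A_uz&=z-ku\,D^2z,&&u\in[a_0,a_1],\label{uv}\\
A_uz&=z-ka_0D^2z+k(u^+D^-z-u^-D^+z),&&u\in[-v,v].\label{drift}
\end{align}
Their Courant numbers are $\theta=2k(a_1-a_0)/h^2$ and $\theta=kv/h$, respectively. In both cases, $\theta\leq1$ is exactly the condition under which an explicit Euler step for the controlled term is monotone, the term $a_0D^2$ being kept implicit.

\begin{cor}
For each of \eqref{uv} and \eqref{drift}, Algorithm \ref{alg} converges for all $b$, $g$, $\rho$ and $z^0$ if and only if $\theta\leq1$.
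\end{cor}
\begin{proof}
Sufficiency follows from Theorem \ref{thmA}. On vectors of period two, both schemes act like the matrices in \eqref{twonode}, with $K=2ka_0/h^2$ and with $s=(u-a_0)/(a_1-a_0)$ or $s=|u|/v$. As \eqref{step} is uniquely solvable, the periodic extension of the data in Proposition \ref{two} produces the periodic extension of its orbit, however the ties between $\pm v$ are broken.
\end{proof}

The data in this proof oscillate on the scale of the grid, although their amplitude may be arbitrarily small.

\subsection{Example: Indifference Pricing of an American Put}

We return to the model of \cite[Section 8.2]{WR}, with the parameters chosen there. The nodes $y_i=ih$ cover $[0,5]$, the obstacle is $g_i=(1-y_i)^+$, and $\U=[-1,0]$. At interior nodes, the fully implicit upwind scheme is
\[
A_uz-b_u=z-b-\tfrac12ky^2D^2z-0.2\,kyD^+z+\tfrac12\,cky^2\,(2uD^+z-u^2),
\]
where $c=0.99$ is the effective risk aversion. The two boundary rows are $z_i-b_i$. In the first time step, $b=g$; afterwards, $b$ is the solution of Problem \ref{prob} from the preceding step. Here $\theta=ck(5-h)^2/h$, so Theorem \ref{thmA} does not apply on fine grids.

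\begin{cor}
If $k\leq1/200$ and $\rho\geq10$, then Algorithm \ref{alg} converges in every time step, on every space grid and from every starting value.
\end{cor}
\begin{proof}
The boundary rows are uncontrolled. At interior nodes, we have $\Gamma(f)\geq\frac12ky^2(D^+f)^2$. Hence
\[
|(A_u-A_v)f|^2\leq c^2k^2y^4(D^+f)^2\leq50k\,\Gamma(f),
\]
which gives \eqref{Sa}. The function $p\mapsto\max_{u\in\U}(2up-u^2)$ has a $2$-Lipschitz derivative, so the left-hand side of \eqref{Sb} is at most $\frac12cky^2(D^+f)^2\leq c\,\Gamma(f)$.

Finally, $D^2g\geq0$, and $D^+g$ takes values in $[-1,0]$ and vanishes for $y\geq1$. Thus $\Lambda\leq\|(g-b)^+\|+0.7k$. By the last statement of Lemma \ref{kato} and induction over the time steps, $\Lambda\leq0.7k(1+1/\rho)\leq0.77/200<1/256$. Theorem \ref{thmC} applies.
\end{proof}

\begin{remark}
The argument is not tied to one dimension. On a periodic grid in any dimension, with central differences and $vh\leq\nu$, let
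\[
A_uz-b_u=z-b-k\nu\Delta_hz+k\big(u\cdot\nabla_hz-\tfrac12|u|^2\big),\qquad|u|\leq v.
\]
Then $\Gamma(f)\geq k\nu|\nabla_hf|^2$, so Assumption \ref{smooth} holds with $c=1/(2\nu)$ for $k\leq\nu/(16v^2)$. If $b\geq g$, then $\Lambda\leq k\max_i\big(\nu(\Delta_hg)_i^-+\frac12|\nabla_hg|_i^2\big)$. For a semiconvex Lipschitz obstacle, Theorem \ref{thmC} therefore applies for all $k\leq k_0$, with $k_0$ independent of $h$ and $\rho$.
\end{remark}

\section{Conclusion}

The full-step Newton iteration for penalised HJB obstacle problems is not globally convergent in general. For the standard penalty term, the exact worst-case condition is $\theta\leq1+1/\rho$, and uncontrolled diffusion does not remove the limiting restriction $\theta\leq1$. For smooth Hamiltonians, Theorem \ref{thmC} replaces it by conditions which, in our examples, do not involve the mesh. These cover the early exercise problem of \cite{WR} with $200$ time steps, but not the runs with $50$ steps or a single step. The best constant in Theorem \ref{thmC} lies between $1/256$ and $6$ and remains to be determined.

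\end{document}
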